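# Minimizing Fleet Latency with Asymmetric Travel Times: A Nearly Tight Lower Bound for Multiple Depots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ride and delivery platforms route fleets so as to keep the total latency of requests small. For symmetric travel times, Das, Gollapudi, Kim, Panigrahi and Swamy gave constant-factor approximations that allow point-to-point requests and release times. If a trip can take up to $\beta$ times as long as the reverse trip, their algorithms give ratio $O(\beta)$. We show that this is nearly optimal for multi-depot fleets whose size is part of the input. For every fixed integer $\beta\ge2$, any polynomial-time algorithm has ratio $\Omega(\beta/\log^{11}\beta)$ unless NP = ZPP, and ratio at least $\beta^{1-o(1)}$ unless P = NP. For a fixed number $q$ of depots, we prove NP-hardness within $\Omega(\beta^{q/(q+1)})$. These bounds hold already for point requests without release times, where a single vehicle is known to admit a ratio independent of $\beta$.

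## 1 Introduction

Taxi and food delivery services must decide which vehicle serves each request and in what order. Customers judge the outcome by when they are served, which leads to the multi-vehicle minimum latency problem ($k$-MLP). Das et al. [6] extended the known constant-factor approximations to requests with a source, a destination and a release time. Their main difficulty is that a ride has a direction. They overcome it by observing that, in a symmetric metric, a sequence of rides can be served in the opposite order at no more than three times the length. Without release times, direction then costs them nothing for one vehicle and a factor of $1.25$ for one depot. For multiple depots, they make the instance symmetric and pay the full factor of $3$.

Direction also arises from the roads. Driving times, such as those used in the experiments of [6], are affected by one-way streets and traffic, and the linear program in [6] is stated for directed metrics. This suggests two questions. How far do the guarantees survive when going backwards costs a general factor $\beta$? And must a multi-depot algorithm pay this factor in full? We show that it must, up to a polylogarithmic factor, unless NP = ZPP.

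### 1.1 Our Contributions

Section 2 defines the problems and records the $O(\beta)$ upper bound. Section 3 introduces the switching networks used in our reductions. We prove the following for point requests without release times.

1. (Section 4) With $\lceil\log\beta\rceil$ depots, $k$-MLP cannot be approximated within $\Omega(\beta/\log^{11}\beta)$ unless NP = ZPP, or within $\beta^{1-o(1)}$ unless P = NP.
2. (Section 4) With a fixed number $q$ of depots, it is NP-hard to approximate within $\Omega(\beta^{q/(q+1)})$. With one depot, $n$ requests and no bound on $\beta$, it is NP-hard to approximate within $n^{1-\epsilon}$.
3. (Section 5) The linear program of [6] has integrality gap $\Omega(\beta/\log\beta)$ for a single vehicle on a path with asymmetric travel times.

Table 1 summarizes the bounds. To our knowledge, the only hardness previously published for these problems is the APX-hardness inherited from the symmetric case [3].

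| | Upper bound | Lower bound (this paper) |
|---|---|---|
| MLP | $O(1)$ [2] | LP gap $\Omega(\beta/\log\beta)$ |
| Single-depot $k$-MLP | $O(\beta)$ [6, 17] | $\Omega(\sqrt\beta)$ if P ≠ NP |
| $k$-MLP, $q$ depots, $q$ fixed | $O(\beta)$ [6, 17] | $\Omega(\beta^{q/(q+1)})$ if P ≠ NP |
| Multi-depot $k$-MLP | $O(\beta)$ [6, 17] | $\Omega(\beta/\log^{11}\beta)$ if NP ≠ ZPP |

*Table 1: Bounds for asymmetry $\beta$. The last three rows hold for point and point-to-point requests, with or without release times. The first row is without release times.*

Our reductions use many vehicles and have large constants. They give nothing new for symmetric metrics or for small $\beta$. We do not know whether the exponent $q/(q+1)$ is tight for fixed $q$.

*Early and delayed vehicles.* Vehicles are interchangeable, so a reduction cannot tell a particular vehicle where to go. We distinguish vehicles by their clocks instead. An early fleet and a delayed fleet cross a common one-way network, and the early fleet is needed at certain exits. If a given formula is far from satisfiable, covering the network forces delayed vehicles onto those exits.

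One network gives a gap of only about $\sqrt\beta$: if the clocks differ by more, it is cheaper to drive backwards. We therefore chain about $\log\beta$ networks, with clocks differing by a factor of two in each. For a delay to travel down the whole chain, each network must exchange almost all of its two fleets. Building such a network with small depth is the main step.

### 1.2 Related Work

For symmetric metrics, Blum et al. [3] gave the first constant factor for one vehicle, and Chaudhuri et al. [4] obtained $3.592$. Post and Swamy [17] obtained $7.183$ for a fleet at one depot and $8.497$ for multiple depots. The algorithms of [6] build on their linear programs.

For one vehicle in a directed metric, Friggstad, Salavatipour and Svitkina [10] gave an $O(\log n)$-approximation. Friggstad and Swamy [11] achieved a constant factor in quasi-polynomial time, and Blauth and Mousavi [2] did so in polynomial time. For the total length of closed tours, a constant factor is possible even with multiple depots, as shown by Christalla and Traub [5]. Martínez Mori and Samaranayake [16] studied the parameter $\beta$ in road networks and used it to transfer TSP guarantees with a linear loss.

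The closest hardness result is due to Friggstad [9]. He showed that the minimum total length of $k$ covering paths with prescribed pairs of endpoints has no bounded approximation in directed metrics unless P = NP. We borrow his use of layers with exactly $k$ nodes, in which covering paths must be disjoint. His reduction relies on the prescribed endpoints and on one-way arcs of length zero, and neither is available here.

Our formula gadget follows the classical reductions for two-commodity flow [7] and three-dimensional matching [13]. The grid that amplifies it imitates a cross-flow heat exchanger. The deterministic version of the grid uses the standard technique of expander walks [1, 15].

## 2 Problem Formulation

A *directed metric* on a node set $V$ is a nonnegative function $c$ with $c(v,v)=0$ that satisfies the triangle inequality. It is *$\beta$-asymmetric* if $c(v,u)\le\beta\,c(u,v)$ for all $u,v$. An instance of $k$-MLP has $k$ vehicles, located at given depots $r_1,\dots,r_q$, and $n$ requests at nodes. Each vehicle follows a route from its depot at unit speed. The *latency* of a request is the time at which it is served, and the objective is the sum of the latencies. The number $k$ is part of the input.

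Several requests may share a node. This is only a convenience. Giving each request its own node and adding $1/n^2$ to all distances between distinct nodes preserves $\beta$-asymmetry and changes the optimum by at most $1$.

In the more general problems of [6], a request must be carried directly from a source to a destination, starting no earlier than its release time. These problems contain the one above, so our lower bounds apply to them.

**Proposition 1.** *On $\beta$-asymmetric metrics, multi-depot $k$-MLP with point-to-point requests and release times has an $O(\beta)$-approximation.*

*Proof.* The function $\bar c(u,v)=\max\{c(u,v),c(v,u)\}$ is a symmetric metric with $c\le\bar c\le\beta c$. For fixed routes, replacing $c$ by $\bar c$ multiplies each latency by a factor between $1$ and $\beta$. Apply the constant-factor algorithm of [6] to $\bar c$. ∎

**Notations.** We take $\beta\ge2$ to be an integer and write $[m]=\{1,\dots,m\}$. Logarithms are to base two, and $\|\cdot\|$ is the spectral norm.

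## 3 Switching-Network Framework

A *network* of width $K$ and depth $D$ is a digraph with layers $V_0,\dots,V_D$ of $K$ nodes each, whose arcs go from one layer to the next. We require that, ignoring directions, each component of the bipartite graph on $V_{t-1}\cup V_t$ is a single arc or a cycle. These components are the *gates*. The *size* of a gate is its number of nodes in $V_{t-1}$. The nodes of $V_0$ are *inputs*, and those of $V_D$ are *outputs*.

A *setting* chooses a perfect matching in every gate, so each cycle offers exactly two choices. The chosen arcs form $K$ disjoint input–output paths, called *tracks*.

A network of width $2Q$ is *colored* if $Q$ inputs and $Q$ outputs are red and the remaining inputs and outputs are blue. In any setting, the number of red-to-red tracks equals the number of blue-to-blue tracks. This number divided by $Q$ is the *retention* of the setting.

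The next lemma says that $K$ vehicles which nearly cover a network must nearly follow a setting.

**Lemma 2.** *Consider a network of width $K$, depth $D$ and gate size at most $S$. Suppose $K$ input–output paths miss at most $B$ nodes in each layer. Then there is a setting in which all but at most $4BDS$ tracks are clean, meaning that the track equals one of the paths and shares no node with the others.*

*Proof.* Call a node irregular unless it lies on exactly one path. A layer has as many nodes as there are paths, so at most $B$ of its nodes lie on two or more paths. Each layer therefore has at most $2B$ irregular nodes, and at most $4BD$ gates contain one.

In every other gate, the paths use a perfect matching. Choose these matchings, and set the remaining gates arbitrarily. A track that avoids the remaining gates is clean, and at most $S$ tracks pass through each gate. ∎

We use three known results.

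**Theorem 3** (Feige [8]). *There is a constant $\epsilon_0>0$ with the following property. Consider CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. It is NP-hard to distinguish satisfiable formulas (YES formulas) from those in which every assignment falsifies at least an $\epsilon_0$ fraction of the clauses (NO formulas).*

**Theorem 4** (Gabber and Galil [12]; see [15, Section 8]). *There is a constant $\lambda_0<1$ such that, for every perfect square $M$, one can construct in polynomial time eight $M\times M$ permutation matrices whose average $A_0$ satisfies $\|A_0-J\|\le\lambda_0$. Here $J$ has all entries $1/M$.*

**Theorem 5** (Hoeffding [14]). *Let $X$ count the marked elements in a uniform sample of $m$ elements drawn without replacement from a finite set. Then $\mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2m/8}$ for all real $\lambda$.*

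## 4 Multiple Vehicles

In this section we prove the three theorems below. They concern point requests without release times. Section 4.1 builds the networks, and Section 4.2 turns them into routing instances.

**Theorem 6.** *There is an absolute constant $C$ such that the following hold for all fixed integers $\beta\ge2$ and $q\ge1$, for $k$-MLP with $q$ depots in $\beta$-asymmetric metrics.*

1. *Unless NP = ZPP, no deterministic polynomial-time algorithm has ratio $\beta^{q/(q+1)}/(Cq^{11})$. Unless NP ⊆ BPP, no randomized one does.*
2. *It is NP-hard to achieve ratio $\beta^{q/(q+1)}/2^{Cq^2\log(2q)}$.*

**Theorem 7.** *For every fixed $\beta$, consider $k$-MLP with at most $\lceil\log\beta\rceil$ depots in $\beta$-asymmetric metrics. Every deterministic polynomial-time algorithm has ratio $\Omega(\beta/\log^{11}\beta)$ unless NP = ZPP, and ratio at least $\beta^{1-o(1)}$ unless P = NP.*

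**Theorem 8.** *For every fixed $\epsilon>0$, single-depot $k$-MLP in arbitrary directed metrics is NP-hard to approximate within $n^{1-\epsilon}$.*

### 4.1 Exchangers

Our goal is a network that can keep the colors apart for a YES formula, but must exchange nearly everything for a NO formula.

**Lemma 9.** *Fix $0<\eta\le1/2$. From a formula as in Theorem 3, one can build in polynomial time a colored network of depth $O(\eta^{-2})$, called an exchanger, in either of the following ways.*

1. *The construction is randomized and has gate size $O(\eta^{-3})$. For a NO formula, with probability at least $1/2$, every setting has retention at most $\eta$.*
2. *The construction is deterministic and has gate size $2^{O(\eta^{-2}\log(1/\eta))}$. For a NO formula, every setting has retention at most $\eta$.*

*In both cases, a YES formula always yields a network that has a setting of retention $1$.*

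We begin with a network that exchanges a small constant fraction. Put $\delta=\epsilon_0/12$.

**Lemma 10.** *From a formula with $N$ variables, one can build in polynomial time a colored network, called a mixer, of width $2M$, where $M\le20N$ is a perfect square. It has depth $13$, gate size at most $10$, and at most $3M$ cycle gates. For a YES formula, some setting has retention $1$. For a NO formula, every setting has retention in $[1/2,\,1-\delta]$.*

*Proof.* We describe the network by *wires*, each having one node per layer. A *rotation* on a cyclically ordered list of wires joins each wire both to itself and to its successor in the next layer. This is a cycle gate, whose two matchings are the identity and the cyclic shift. A *swap* is a rotation on two wires. Wires outside rotations continue along single arcs. Think of each input as holding a token of its color, which moves along its track.

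Give each of the $5N$ variable occurrences two wires, one with a red input and one with a blue input. In the first step, apply a rotation to the ten wires of each variable, with the colors alternating. Read the identity as *true* and the shift as *false*. The *literal wire* of an occurrence is its red-input wire if the occurrence is positive, and its blue-input wire otherwise. After the first step, each occurrence holds one token of each color. Its literal wire holds the red token exactly when the literal is true.

Next consider the six wires of a clause, with literal wires $\ell_1,\ell_2,\ell_3$. Apply a swap to $\ell_1,\ell_2$ and then one to $\ell_1,\ell_3$. Then apply ten swaps, one to each pair of the five wires other than $\ell_1$, in lexicographic order. These ten swaps can realize any permutation of the five wires. Color the outputs of $\ell_1$ and of two other wires red, and the remaining three blue.

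If the clause is satisfied, we can move a red token to $\ell_1$ and send every other token to an output of its color. If it is falsified, the red output of $\ell_1$ receives a blue token.

Let $M$ be the least perfect square that is at least $10N$. Add $M-5N$ idle wires of each color. There are $5N/3$ clauses, and hence $N+12\cdot 5N/3=21N\le3M$ cycle gates. The idle wires ensure retention at least $1/2$. For a NO formula, at least $5\epsilon_0N/3\ge\delta M$ red outputs receive blue tokens. ∎

We will arrange mixers in an $h\times h$ grid, with red tokens entering along the rows and blue tokens along the columns. We first analyze an idealized version.

A particle moves along row $i$ through cells $(i,1),(i,2),\dots$, or along column $j$ through cells $(1,j),(2,j),\dots$. At cell $(i,j)$, it changes between the row and the column with probability $p_{ij}$. Let $x_{ij}$ be the probability that it leaves the grid along a row, given that it is on row $i$ just after cell $(i,j)$. Define $y_{ij}$ as the same probability for a particle on column $j$ just after that cell. Index $0$ denotes the entrance. Thus $x_{ih}=1$ and $y_{hj}=0$, and with $\gamma_{ij}=x_{ij}-y_{ij}$ we have

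$$x_{i,j-1}=x_{ij}-p_{ij}\gamma_{ij},\qquad y_{i-1,j}=y_{ij}+p_{ij}\gamma_{ij}.\tag{1}$$

Let $R=\sum_i x_{i0}$. The setting of the network will determine the $p_{ij}$, so we need a bound that holds for all choices.

**Lemma 11.** *If all $p_{ij}\in[\delta,1/2]$, then $\sum_{i,j}\gamma_{ij}^2\le2R/\delta$ and $R\le8\sqrt{h/\delta}$.*

*Proof.* By (1), $x_{i,j-1}+y_{i-1,j}=x_{ij}+y_{ij}$. Summing over the cells gives $\sum_j(1-y_{0j})=R$. Also,

$$x_{ij}^2+y_{ij}^2-x_{i,j-1}^2-y_{i-1,j}^2=2p_{ij}(1-p_{ij})\gamma_{ij}^2\ge\delta\gamma_{ij}^2 .$$

Summing again gives $\delta\sum\gamma_{ij}^2\le\sum_j(1-y_{0j}^2)\le2R$, which is the first claim.

For the second claim, we measure the flow across a band along the diagonal. Let $w=\lceil\sqrt{h/\delta}\,\rceil$ and $\varphi(s)=\min\{1,\max\{0,s/w\}\}$. For a cell with $s=j-i$, equation (1) gives

$$\big[\varphi(s+1)x_{ij}-\varphi(s)x_{i,j-1}\big]+\big[\varphi(s)y_{ij}-\varphi(s+1)y_{i-1,j}\big]=\big(\varphi(s+1)-\varphi(s)\big)(1-p_{ij})\gamma_{ij}.$$

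The first bracket telescopes along row $i$ to $\varphi(h-i+1)$. The second telescopes along column $j$ to $-\varphi(j)y_{0j}$. The left sides therefore sum to $\sum_j\varphi(j)(1-y_{0j})\ge R-w$.

On the right, $\varphi(s+1)-\varphi(s)$ equals $1/w$ on the at most $wh$ cells with $0\le s<w$, and vanishes elsewhere. By Cauchy–Schwarz and the first claim,

$$R-w\le\frac1w\sqrt{wh\cdot\frac{2R}{\delta}}\le\sqrt{2wR}\le w+\frac R2 .$$

Hence $R\le4w\le8\sqrt{h/\delta}$. ∎

In a real grid, a setting could favor particular tokens. We prevent this by making each binary choice control many tokens, and by shuffling tokens between cells.

*Proof of Lemma 9.* Let $h=\lceil256/(\delta\eta^2)\rceil$. The integer $L$ is chosen below.

Mark one arc in each cycle gate of the mixer. The *lifted mixer* has a node $(v,\ell)$ for every mixer node $v$ and every $\ell\in\mathbb Z_L$, and its inputs and outputs inherit their colors. An unmarked arc $(u,v)$ gives the arcs $(u,\ell)\to(v,\ell)$. A marked arc gives the arcs $(u,\ell)\to(v,\ell+1)$. Going once around a cycle gate changes $\ell$ by $\pm1$, so the gate lifts to a single cycle, of size at most $10L$. The settings of the lifted mixer are therefore exactly the lifts of the settings of the mixer.

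The exchanger has $h$ row *cables* and $h$ column cables. Each cable consists of $W=ML$ wires indexed by $[M]\times\mathbb Z_L$. The ends of the rows are red, and the ends of the columns are blue. There are $2h-1$ stages, and stage $t$ has two parts.

- Every cable is *shuffled*: a layer of single arcs permutes its wires.
- For each cell $(i,j)$ with $i+j=t+1$, row $i$ and column $j$ pass through a copy of the lifted mixer. The row uses its red inputs and outputs, and the column uses its blue ones. All other cables continue along single arcs.

The depth is $D=14(2h-1)=O(\eta^{-2})$. For a YES formula, we can give every mixer retention $1$, and then no token leaves its cable.

Now take a NO formula. A setting of the exchanger is a choice of one mixer setting per cell. There are at most $2^{3Mh^2}$ such choices, and they can be listed independently of the shuffles. Fix one, and let $1-p_{ij}$ be the retention at cell $(i,j)$. Lemmas 10 and 11 and the choice of $h$ give

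$$R\le\eta h/2,\qquad\sum_{i,j}\gamma_{ij}^2\le\eta h/\delta.\tag{2}$$

*Part (1).* Take $L=\lceil8h/(\delta\eta)\rceil=O(\eta^{-3})$, and choose all shuffles independently and uniformly. Process the cells one at a time, in order of stage. Give each red token the value $x_{ij}$ or $y_{ij}$ of its current position in the grid, and let $\Phi$ be the total value. Initially $\Phi=WR$. At the end, $\Phi$ is the number of red-to-red tracks.

Condition on the process before cell $(i,j)$. Suppose its row carries $a$ red tokens and its column carries $b$. Let $X$ count the red tokens that move from row to column, and $Y$ those that move from column to row. The setting sends a fixed set of $p_{ij}W$ wires in each direction, and both cables have just been shuffled. So $X$ and $Y$ are independent counts as in Theorem 5, with sample size $p_{ij}W\le W/2$ and means $p_{ij}a$ and $p_{ij}b$. By (1), the change in $\Phi$ is

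$$\Delta_{ij}=\gamma_{ij}\big((Y-p_{ij}b)-(X-p_{ij}a)\big).$$

The conditional expectation of $e^{2\delta\Delta_{ij}}$ is thus at most $\exp(\delta^2\gamma_{ij}^2W/2)$. Multiplying over the cells and using (2),

$$\mathbb E\exp\Big(2\delta\sum_{i,j}\Delta_{ij}\Big)\le\exp(\delta\eta hW/2).$$

Retention above $\eta$ requires $\sum\Delta_{ij}>\eta hW-WR\ge\eta hW/2$. By Markov's inequality, this has probability at most $\exp(-\delta\eta hW/2)\le e^{-4Mh^2}$. A union bound over the $2^{3Mh^2}$ settings proves part (1).

*Part (2).* Take all products of $O(\log(h/\eta))$ permutations from Theorem 4. This gives $d=(h/\eta)^{O(1)}$ permutations $\pi_0,\dots,\pi_{d-1}$ of $[M]$, whose average matrix $A$ satisfies $\|A-J\|\le\eta/(8h)$.

Put $Z=\lceil4D/\eta\rceil$ and $L=d^{2h-1}Z$, which gives the stated gate size. Write $\ell=\sigma Z+z$ with $0\le z<Z$, and let $\sigma_1,\dots,\sigma_{2h-1}$ be the base-$d$ digits of $\sigma$. In stage $t$, shuffle every cable by $(a,\ell)\mapsto(\pi_{\sigma_t}(a),\ell)$.

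Follow the track of a uniformly random red input. Each arc increases $\ell$ by at most one, so $\sigma$ stays constant unless initially $z\ge Z-D$. That event has probability at most $\eta/4$. Up to this error, we may analyze the process with $\sigma$ frozen.

The digits $\sigma_t$ are independent and uniform. Hence stage $t$ multiplies the distribution of the pair (cable, $a$) by $P_t\hat A$. Here $\hat A$ is block diagonal with one block $A$ per cable, and $P_t$ is a permutation matrix determined by the setting. Let $u$ be the nonnegative unit vector that is constant on the row positions and zero elsewhere. The probability of ending on a row is

$$\langle u,\;P_{2h-1}\hat A\cdots P_1\hat A\,u\rangle .$$

All factors have norm at most one. Replacing $A$ by $J$, one stage at a time, therefore changes this value by at most $(2h-1)\eta/(8h)\le\eta/4$. The resulting process is the idealized particle started on a random row, which ends on a row with probability $R/h\le\eta/2$. The retention is thus at most $\eta/4+\eta/4+\eta/2=\eta$. ∎

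### 4.2 The Routing Instance

We chain $q$ exchangers, each working on a shorter time scale than the one before it.

---

**Construction 1.** The input consists of integers $\beta$ and $q$ and an exchanger of width $2Q$, depth $D$ and gate size at most $S$. Let $g=\lceil\beta^{1/(q+1)}\rceil$.

1. Take copies $H_q,\dots,H_1$ of the exchanger, and give the arcs of $H_j$ length $g^j$. For $j\ge2$, identify the red outputs of $H_j$ bijectively with the blue inputs of $H_{j-1}$. Call the red outputs of $H_1$ *targets*.
2. For each $j$, add a depot $r_j$ with $Q$ vehicles and an arc of length $g^j$ to each red input of $H_j$.
3. Place $Q$ more vehicles at $r_q$, so that $k=(q+1)Q$. Add a *slow arc* of length $g^{q+1}$ from $r_q$ to each blue input of $H_q$.
4. Call the arcs so far *forward*. For each forward arc, add the reverse arc with $\beta$ times its length. Join every two depots in both directions by arcs of length $\beta g^q$. Let $c$ be the shortest-path metric.
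5. Define the *scale* $\tau(v)$ to be $g^{j-1}$ for the red outputs of $H_j$, and $g^j$ for $r_j$ and all other nodes of $H_j$. Put $g^q/\tau(v)$ requests at each node $v$ other than a depot.

---

The scales agree with the identifications in Step 1. Every node is reachable from a depot by forward arcs, so the whole graph is strongly connected. Reversing any walk multiplies its length by at most $\beta$, so $c$ is $\beta$-asymmetric.

**Lemma 12.** *If the exchanger has a setting of retention $1$, then some solution has total latency at most $12qQD^2g^{q+1}$.*

*Proof.* Use that setting in every copy. Send $Q$ vehicles from each $r_j$ along the red tracks of $H_j$ and then, if $j\ge2$, along the blue tracks of $H_{j-1}$. Each of them travels at most $3Dg^j$ and visits only nodes of scale at least $g^{j-1}$. Send the remaining $Q$ vehicles over the slow arcs and along the blue tracks of $H_q$. Each of these travels at most $3Dg^{q+1}$ and visits only nodes of scale $g^q$.

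Every node $v$ is therefore reached by time $3Dg\,\tau(v)$, and its requests contribute at most $3Dg^{q+1}$. At most $2qQ(D+1)\le4qQD$ nodes carry requests. ∎

**Lemma 13.** *If every setting of the exchanger has retention at most $1/(2q)$, then every solution has total latency at least $Q\beta g^q/(10qDS)$.*

*Proof.* Expand the routes into walks in the graph. Call a node $v$ *late* if no vehicle reaches it before time $\beta\tau(v)$, and let $B$ be the number of late nodes. The requests at a late node contribute at least $\beta g^q$. It suffices to show that $B\ge Q/(10qDS)$.

We first observe that a walk which reaches $v$ before time $\beta\tau(v)$ uses only forward arcs. Otherwise, let $u$ be the head of its last non-forward arc. That arc has length at least $\beta\tau(u)$. Scales do not increase along forward arcs, so $\tau(u)\ge\tau(v)$, a contradiction.

For each vehicle, take the longest prefix of its walk that consists of forward arcs. Extend it arbitrarily by forward arcs until it ends at a target or a blue output, and delete the depot. By the observation, every non-depot node that is not late lies on one of these $k$ paths.

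We now view the chain as a single network of width $k$ and depth $qD$. Place $H_j$ in layers $(q-j)D,\dots,(q-j+1)D$. Extend each red input back to the first layer, and each blue output on to the last layer, by a private path of dummy nodes. Our $k$ paths extend uniquely to input–output paths. A node that they miss is either late or a dummy attached to a late node. Distinct missed nodes of one layer correspond to distinct late nodes, so at most $B$ nodes per layer are missed. Lemma 2 gives a setting with at most $4BqDS$ tracks that are not clean.

Consider the $Q$ tracks that start at the blue inputs of $H_q$. In each copy, at most $Q/(2q)$ tracks go from a blue input to a blue output. The other tracks from blue inputs reach red outputs, which are blue inputs of the next copy or targets. Hence at least $Q/2$ of our $Q$ tracks end at targets.

Suppose such a track is clean. Its target then lies on the path of only one vehicle, and that path is entered by a slow arc, of length $g^{q+1}\ge\beta$. Targets have scale $1$, so the observation shows that this target is late. Therefore $B\ge Q/2-4BqDS$, which implies $B\ge Q/(10qDS)$. ∎

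*Proof of Theorem 6.* Apply Construction 1 to the exchanger of Lemma 9 with $\eta=1/(2q)$. Since $g\le2\beta^{1/(q+1)}$, the ratio between the bounds of Lemmas 13 and 12 is

$$\frac{\beta}{120\,g\,q^2D^3S}\;\ge\;\frac{\beta^{q/(q+1)}}{240\,q^2D^3S}.\tag{3}$$

For fixed $q$, the instance is built in time polynomial in $N$ and $\beta$.

The randomized exchanger has $D=O(q^2)$ and $S=O(q^3)$, so the last denominator is $O(q^{11})$. Run an algorithm whose ratio is below (3), and accept if its solution costs less than the bound of Lemma 13. A deterministic algorithm then accepts every YES formula, and rejects every NO formula with probability at least $1/2$. This gives NP ⊆ coRP, and hence NP = ZPP. For a randomized algorithm, doubling $C$ and repeating the algorithm gives NP ⊆ BPP.

The deterministic exchanger has $S=2^{O(q^2\log(2q))}$, and the same test proves part (2). ∎

*Proof of Theorem 7.* In part (1) of Theorem 6, take $q=\lceil\log\beta\rceil$, so that $\beta^{q/(q+1)}\ge\beta/2$. In part (2), take $q=\lceil(\log\beta)^{1/3}\rceil$. Then both $\beta^{1/(q+1)}$ and $2^{Cq^2\log(2q)}$ are $\beta^{o(1)}$. ∎

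*Proof of Theorem 8.* Use the deterministic exchanger with $q=1$, so that $D$ and $S$ are constants and $Q=O(N)$. Take $\beta=N^{2a}$ with $a=\lceil1/\epsilon\rceil$. Then $g=N^a$, the gap (3) is $\Omega(N^a)$, and there are $n=O(N^{a+1})$ requests. Since $(a+1)(1-\epsilon)<a$, the gap exceeds $n^{1-\epsilon}$ for large $N$. ∎

## 5 A Single Vehicle

With one vehicle and no release times, the approximation ratio need not depend on $\beta$ [2]. The algorithms of [2, 11] strengthen their linear programs, because paths for different time scales can be expensive to join. We quantify this obstacle for the linear program used in [6, 17].

For $k=1$ and root $r$, that program has nonnegative variables $x_{v,t}$ and $z_{a,t}$ for requests $v$, arcs $a$ and times $t$. It minimizes $\sum_{v,t}t\,x_{v,t}$, subject to $\sum_tx_{v,t}\ge1$ and to $x_{v,t}=0$ for $t<c(r,v)$. For each $t$, the vector $z_{\cdot,t}$ must satisfy three conditions:

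- Its cost is at most $t$.
- Its inflow is at least its outflow at each non-root node.
- It sends at least $\sum_{t'\le t}x_{v,t'}$ into each set that contains $v$ but not $r$.

**Theorem 14.** *For one vehicle, this program has integrality gap at least $\beta/(4\lceil\log\beta\rceil+8)$ on $\beta$-asymmetric metrics, even when the underlying graph is a path.*

*Proof.* Let $m=\lceil\log\beta\rceil$, and take the path $v,u_0,u_1,\dots,u_m$ with $r=u_0$. The edge between $v$ and $r$ has length $2^m$ in both directions. Going from $u_{j-1}$ to $u_j$ takes time $2^j$, and going back takes $\beta2^j$. Put one request at $v$, and $2^{m-j}$ requests at $u_j$ for each $j\ge1$.

For $t<2^{m+2}$, let $z_{\cdot,t}$ be the longest prefix of the route $r,u_1,\dots,u_m$ whose length is at most $t$. For $t\ge2^{m+2}$, let it be the route $r,v,u_1,\dots,u_m$, whose length is at most $2^{m+2}$. Assign each request to the first time at which it is covered. The covered sets increase with $t$, so this solution is feasible. Node $u_j$ is covered by time $2^{j+1}$, so the value is at most $(m+2)2^{m+1}$.

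Now consider an actual route, and let $u_j$ be the farthest of $u_0,\dots,u_m$ that it reaches before $v$.

- If $j=0$, the $2^{m-1}$ requests at $u_1$ have latency at least $2^m\ge\beta$.
- If $0<j<m$, the $2^{m-j-1}$ requests at $u_{j+1}$ have latency at least $\beta2^j$.
- If $j=m$, the request at $v$ has latency at least $\beta2^m$.

In each case the total latency is at least $\beta2^{m-1}$, so the gap is at least $\beta/(4m+8)$. ∎
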